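\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cW{{\cal W}}
\def\cX{{\cal X}}
\def\cZ{{\cal Z}}

\begin{document}
\title{\bf On Products of Reproducing Kernels: Only Affine Functions Operate on the Kernels of Uniformly Convex Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The product of two reproducing kernels of Hilbert spaces is the reproducing kernel of a Hilbert space. We show that this theorem has no counterpart for uniformly convex reproducing kernel Banach spaces (RKBSs). We construct a continuous kernel $K$ of a pair of uniformly convex and uniformly smooth RKBSs on $[0,1]$ such that, for continuous $F$, the function $F(K)$ is the kernel of a pair of RKBSs of nontrivial type only when $F$ is affine. The construction rests on a pair of feature maps for a random matrix. It also yields a uniformly convex space $\cW$ such that no reasonable crossnorm on $\cW\otimes\cW$ has nontrivial type. Finally, $\cW$ has $n$-dimensional subspaces at distance at least $c\sqrt n/(\log n)^{\varepsilon}$ from Euclidean space. This answers in the negative the question whether nontrivial type forces a bound $Cn^{\beta}$ with $\beta<1/2$.
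\end{abstract}

\section{Introduction}

This paper is concerned with multiplying reproducing kernels of Banach spaces. Reproducing kernel Banach spaces (RKBSs) entered machine learning through \cite{ZXZ09}, where the main role is played by uniformly convex and uniformly smooth spaces. Lin, Zhang and Zhang \cite{LZZ} later showed that the known constructions of RKBSs all come from a pair of feature maps and a continuous bilinear form, the kernel being
$$
K(x,y)=\langle\Phi_1(x),\Phi_2(y)\rangle .
$$
Such kernels are added by taking direct sums of feature spaces, which preserves uniform convexity. We ask whether they can also be multiplied without losing uniform convexity.

For Hilbert spaces the answer is the product theorem of Schur and Aronszajn \cite{Aronszajn}, proved by taking the Hilbert tensor product of the feature spaces. There are three reasons to want a Banach version. First, polynomial and Gaussian kernels are built from the linear kernel by products and power series. Secondly, the geometry of the resulting space matters. Uniform convexity gives existence and uniqueness in regularized learning \cite{ZXZ09}, and the weaker property of nontrivial type characterizes the spaces in which bounded linear functionals are learnable \cite{Gurvits}; see also \cite{ALMW}. Thirdly, the question is the kernel form of a basic problem on Banach spaces: does the tensor product of two uniformly convex spaces always carry some superreflexive reasonable crossnorm?

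Positive answers are known under additional structure. In 1941, Day \cite{Day} proved that $\ell^p(\cX)$ and $L^p(\cX)$, $1<p<\infty$, are uniformly convex when $\cX$ is. This settles the case where one feature space is $\ell^p$ or $L^p$. Subspaces of quotients of $L^p$ were treated by Herz \cite{Herz} in 1971 and Runde \cite{Runde} in 2005, in order to multiply coefficients of group representations. Lin \cite{Lin80} and Pisier \cite{Pisier90} obtained nontrivial type or superreflexivity for particular spaces of $2$-summing operators. On the negative side, the injective and projective tensor products of infinite-dimensional spaces are never superreflexive; see \cite{ZXLL} for a recent account. This happens already for Hilbert spaces and says nothing about the crossnorms in between. As far as we know, the general problem has remained undecided.

We solve it in the negative. Our results are the following three.
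\begin{description}
\item[(i)] There is a continuous kernel $K$ of a pair of uniformly convex and uniformly smooth RKBSs on $[0,1]$ with the following property. If $F$ is continuous and not affine on the range of $K$, then no RKBS of nontrivial type contains all the functions $F(K(\cdot,y))$. This applies in particular to $K^2$ and $e^K$ (Theorem \ref{main}).
\item[(ii)] There is a separable superreflexive space $\cW$ such that $\cW\otimes\cW$ contains the spaces $\ell^1_n$ uniformly under every reasonable crossnorm (Corollary \ref{crossnorm}).
\item[(iii)] Given $\varepsilon>0$, the space $\cW$ can be chosen to have $n$-dimensional subspaces at Banach--Mazur distance at least $c\sqrt n/(\log n)^\varepsilon$ from $\ell^2_n$ (Theorem \ref{distance}).
\end{description}
Result (iii) answers an older question. In a space of nontrivial type these distances are $o(\sqrt n)$, by a theorem of Milman and Wolfson \cite{MW}. It has been asked whether they are always $O(n^\beta)$ for some $\beta<1/2$; see \cite[Section 27]{TJ} and \cite{LMS}.

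We take from \cite{LZZ} the construction of RKBSs from a bilinear form and a pair of feature maps. We show that the bilinear form of a random matrix splits, up to a small error, into a part linear in the first variable and a part linear in the second. One part defines a norm, and the other shows that this norm is superreflexive. Hence random sign matrices have nearly bounded feature maps in one fixed superreflexive space. Walsh matrices do not, although they are entrywise products of two random sign matrices.

Several tools are borrowed. Our space is a twisted sum in the sense of Enflo, Lindenstrauss and Pisier \cite{ELP} and Kalton and Peck \cite{KP}. Inequalities of the form (\ref{split}) below are the usual way to identify the dual of such a sum. Cutting a vector into blocks by magnitude and using bounds on submatrices is familiar from compressed sensing \cite{CRT}. The obstruction is Bourgain's Hausdorff--Young inequality \cite{Bourgain}, which Lafforgue \cite{Lafforgue} used in a similar role for matrix coefficients.

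Section 2 fixes the definitions and constructs the feature space. Section 3 proves (ii) and (iii), and Section 4 proves (i).

\section{Definitions and constructions}

We begin with the facts that we quote. We then prove the splitting of the bilinear form and build the feature space from it. All spaces are real. For vectors in $\bR^N$, $\langle\cdot,\cdot\rangle$ is the standard inner product, and $e_1,\dots,e_N$ is the standard basis.

\subsection{RKBSs and their geometry}

\begin{definition}\label{rkbs} ({\bf RKBSs and pairs of RKBSs} \cite{LZZ}) An RKBS on a set $\Omega$ is a Banach space of functions on $\Omega$ on which all point evaluations $\delta_x$ are continuous. Two RKBSs $\cB_1,\cB_2$ on $\Omega$ form a pair with kernel $K:\Omega\times\Omega\to\bR$ if $K(\cdot,y)\in\cB_1$ and $K(x,\cdot)\in\cB_2$ for all $x,y$, and some continuous bilinear form on $\cB_1\times\cB_2$ satisfies
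$$
f(x)=\langle f,K(x,\cdot)\rangle,\quad g(y)=\langle K(\cdot,y),g\rangle\quad\mbox{for all }f\in\cB_1,\ g\in\cB_2,\ x,y\in\Omega.
$$
\end{definition}

\begin{lemma}\label{framework}\cite[Theorem 2.3]{LZZ} Let $\langle\cdot,\cdot\rangle$ be a continuous bilinear form on Banach spaces $\cW_1\times\cW_2$, and let $\Phi_i:\Omega\to\cW_i$, $i=1,2$. Suppose that no nonzero element of $\cW_2$ annihilates $\Phi_1(\Omega)$ and no nonzero element of $\cW_1$ annihilates $\Phi_2(\Omega)$. Then
$$
\cB_1:=\{\langle\Phi_1(\cdot),v\rangle:v\in\cW_2\},\qquad \cB_2:=\{\langle u,\Phi_2(\cdot)\rangle:u\in\cW_1\},
$$
normed by $\|v\|$ and $\|u\|$, form a pair of RKBSs with kernel $\langle\Phi_1(x),\Phi_2(y)\rangle$.
\end{lemma}

A Banach space $\cZ$ has {\it type} $r\in(1,2]$ if $\mathbb E\|\sum\pm z_i\|\le C(\sum\|z_i\|^r)^{1/r}$ for all finite families in $\cZ$, the signs being independent and uniform. It has {\it nontrivial type} if this holds for some $r>1$. Equivalently, it does not contain the spaces $\ell^1_n$ uniformly. A space is {\it superreflexive} if and only if it has an equivalent uniformly convex norm, and such a space has nontrivial type. We refer to \cite{PisierBook} for these facts.

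\begin{lemma}\label{super} Let $\cX$ be a Banach space.
\begin{description}
\item[(a)] \cite{Asplund,Enflo} If $\cX$ is superreflexive, it has an equivalent norm that is both uniformly convex and uniformly smooth.
\item[(b)] \cite{ELP} If a closed subspace $Y\subseteq\cX$ and the quotient $\cX/Y$ are superreflexive, then so is $\cX$.
\end{description}
\end{lemma}

The annihilation conditions in Lemma \ref{framework} can always be arranged.

\begin{lemma}\label{reduce} Let $\cX$ be superreflexive, $\Phi_1:\Omega\to\cX$ and $\Phi_2:\Omega\to\cX^*$. Then $\langle\Phi_1(x),\Phi_2(y)\rangle$ is the kernel of a pair of uniformly convex and uniformly smooth RKBSs. If $\Phi_1,\Phi_2$ are continuous, both spaces consist of continuous functions.
\end{lemma}
\begin{proof}
Renorm $\cX$ by Lemma \ref{super}(a). Let $E$ be the closed span of $\Phi_1(\Omega)$, and let $E_0$ consist of the vectors of $E$ annihilated by $\Phi_2(\Omega)$. The spaces $\cW_1:=E/E_0$ and $\cW_2:=\cW_1^*$ are uniformly convex and uniformly smooth. The maps $\Phi_1,\Phi_2$ induce maps into $\cW_1,\cW_2$ with the same kernel, and these are continuous if $\Phi_1,\Phi_2$ are. The range of the first has dense span in $\cW_1$, and the range of the second separates the points of $\cW_1$. Thus Lemma \ref{framework} applies.
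\end{proof}

\subsection{Splitting a bilinear form}

The norm $\|A\|$ of a matrix is its operator norm between Euclidean spaces.

\begin{definition} ({\bf Diffuse matrices}) Let $\kappa\ge1$. An $N\times N$ matrix $A$ is $\kappa$-diffuse if $|A_{ij}|\le1$ for all $i,j$ and, for every integer $s\ge1$, each submatrix with at most $s$ rows and at most $s$ columns has norm at most $\sqrt{\kappa s}$.
\end{definition}

A standard net argument shows that random signs make every bounded matrix diffuse.

\begin{lemma}\label{random} Let $N\ge2$ and let $M$ be an $N\times N$ matrix with $|M_{ij}|\le1$. Put $A_{ij}:=\pm M_{ij}$ with independent uniform signs. With probability at least $1/2$, the matrix $A$ is $(100\log N)$-diffuse and $\|A\|\le10\sqrt N$.
\end{lemma}
\begin{proof}
Fix $s\le N$ rows and $s$ columns, and let $B$ be the corresponding submatrix of $A$. The unit sphere of $\bR^s$ has a $1/4$-net with at most $9^s$ points, and $\|B\|\le2\max|\langle x,By\rangle|$, with $x,y$ running over the net. For fixed $x,y$, the number $\langle x,By\rangle$ is a sum of independent signs whose coefficients have squares summing to at most $1$. By Hoeffding's inequality,
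$$
\mathbb P(\|B\|>2t)\le2\cdot81^se^{-t^2/2}.
$$
Take $t=5\sqrt{s\log N}$. There are at most $N^{2s}$ choices of rows and columns, and $81\le N^{6.5}$. So $A$ fails to be $(100\log N)$-diffuse with probability at most $\sum_{s\ge1}2N^{-4s}\le2/15$. Taking $s=N$ and $t=5\sqrt N$ gives $\mathbb P(\|A\|>10\sqrt N)\le2e^{-8N}$.
\end{proof}

For the rest of the paper we fix exponents
$$
4<q<\infty,\qquad \frac1p+\frac1q=1.
$$
The next lemma is the main step. The maps $P$ and $Q$ in it are not linear.

\begin{lemma}\label{splitting} There is a constant $C_q$ with the following property. For every $\kappa$-diffuse $N\times N$ matrix $A$ there are bounded maps $P,Q$ from the unit ball of $\ell^p_N$ to $\bR^N$, vanishing at $e_1,\dots,e_N$, such that
\begin{equation}\label{split}
\big|\langle x,Ay\rangle-\langle P(x),y\rangle-\langle x,Q(y)\rangle\big|\le C_q\kappa^{2/q}\quad\mbox{whenever }\|x\|_p\le1,\ \|y\|_p\le1.
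\end{equation}
\end{lemma}
\begin{proof}
Rank the coordinates of a vector by nonincreasing modulus, breaking ties by index. For $\|x\|_p\le1$ write $x=\sum_{k\ge0}x^k$, where $x^k$ keeps the coordinates whose rank lies in $[2^k,2^{k+1})$. Then $x^k$ has at most $2^k$ nonzero coordinates, each of modulus at most $2^{-k/p}$. Hence
\begin{equation}\label{blocks}
\|x^k\|_\infty\le2^{k/q-k},\qquad\|x^k\|_2\le2^{k/q-k/2},\qquad\|x^k\|_1\le2^{k/q}.
\end{equation}
Write $y=\sum_{l\ge0}y^l$ in the same way.

For $w\in\bR^N$ put $T_k(w):=0$ if $2^k\le\kappa$. If $2^k>\kappa$, let $T_k(w)$ keep the coordinates of $w$ of rank at most $2^k$ and replace the others by zero. Define
$$
P(x):=\sum_kT_k(A^Tx^k),\qquad Q(y):=\sum_lT_l(Ay^l).
$$
These maps are bounded. They vanish at each $e_i$ because $T_0=0$.

Set $\mu_k:=\min\{1,\sqrt\kappa\,2^{-k/2}\}$. We claim that for every $k$
\begin{equation}\label{headtail}
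\|T_k(A^Tx^k)\|_1\le\sqrt\kappa\,2^{k/q+k/2},\qquad\|A^Tx^k-T_k(A^Tx^k)\|_\infty\le\mu_k2^{k/q}.
\end{equation}
If $2^k\le\kappa$, the first bound is trivial and the second follows from $\|A^Tx^k\|_\infty\le\|x^k\|_1$. Let $2^k>\kappa$. The vector $T_k(A^Tx^k)$ is the image of $x^k$ under a submatrix of $A^T$ with at most $2^k$ rows and columns. Therefore
$$
\|T_k(A^Tx^k)\|_2\le\sqrt{\kappa2^k}\,\|x^k\|_2\le\sqrt\kappa\,2^{k/q}.
$$
The first bound in (\ref{headtail}) follows by the Cauchy--Schwarz inequality. A discarded coordinate is no larger in modulus than any of the $2^k$ retained ones, so it is at most $2^{-k/2}\sqrt\kappa\,2^{k/q}$. This is the second bound. The same bounds hold for $Ay^l$, with $l$ in place of $k$.

The expression inside the absolute value in (\ref{split}) equals $\sum_{k,l}E_{kl}$, where
$$
E_{kl}:=\langle x^k,Ay^l\rangle-\langle T_k(A^Tx^k),y^l\rangle-\langle x^k,T_l(Ay^l)\rangle.
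$$
Suppose that $l\le k$. By (\ref{blocks}) and (\ref{headtail}), the first two terms together satisfy
$$
|\langle A^Tx^k-T_k(A^Tx^k),y^l\rangle|\le\mu_k2^{(k+l)/q}.
$$
The third term vanishes unless $2^l>\kappa$. In that case $\mu_k=\sqrt\kappa\,2^{-k/2}$, and
$$
|\langle x^k,T_l(Ay^l)\rangle|\le2^{k/q-k}\sqrt\kappa\,2^{l/q+l/2}\le\mu_k2^{(k+l)/q}.
$$
For $k\le l$ we combine the first term with the third instead. In both cases $|E_{kl}|\le2\mu_{\max(k,l)}2^{(k+l)/q}$. Summing first over the smaller index, we obtain
$$
\sum_{k,l}|E_{kl}|\le\frac4{1-2^{-1/q}}\Big(\sum_{2^k\le\kappa}2^{2k/q}+\sqrt\kappa\sum_{2^k>\kappa}2^{k(2/q-1/2)}\Big).
$$
Since $0<2/q<1/2$, both geometric sums are comparable to their terms at $2^k\approx\kappa$. The right side is thus at most $C_q\kappa^{2/q}$.
\end{proof}

\subsection{Construction of the feature space}

Let $\cA$ be the countable set of all square matrices, of any order $N\ge2$, that have entries in $\{-1,0,1\}$ and are $(100\log N)$-diffuse. Put
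$$
\lambda_N:=C_q(100\log N)^{2/q}.
$$

\begin{center}
{\bf Construction of $\cW$}\\[1ex]
\fbox{\begin{minipage}{0.92\textwidth}
For $A\in\cA$ of order $N$, take $P,Q$ from Lemma \ref{splitting} with $\kappa=100\log N$. Let $\cX_A$ be $\bR^N\times\bR^N$ with the norm
$$
\|(x,z)\|:=\max\Big\{\|x\|_p,\ \sup_{\|y\|_p\le1}\big|\langle z,y\rangle-\lambda_N^{-1}\langle x,Q(y)\rangle\big|\Big\}.
$$
Define $u_i^A\in\cX_A$ and $v_j^A\in\cX_A^*$ by
$$
u_i^A:=(e_i,\lambda_N^{-1}A^Te_i),\qquad v_j^A(x,z):=z_j.
$$
Let $\cW$ be the $\ell^2$-direct sum of the spaces $\cX_A$, $A\in\cA$. We regard $u_i^A$ and $v_j^A$ as elements of $\cW$ and $\cW^*$.
\end{minipage}}
\end{center}

\begin{theorem}\label{space} The space $\cW$ is separable and superreflexive. For every $A\in\cA$ of order $N$,
\begin{equation}\label{features}
\|u_i^A\|\le1,\qquad\|v_j^A\|\le1,\qquad\langle u_i^A,v_j^A\rangle=\frac{A_{ij}}{\lambda_N},\qquad 1\le i,j\le N.
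\end{equation}
\end{theorem}
\begin{proof}
The expression $\|(x,z)\|$ is a supremum of seminorms, and it is finite because $Q$ is bounded. Moreover,
$$
\|(x,z)\|\ge\|x\|_p,\qquad\|(0,z)\|=\|z\|_q.
$$
So it is a norm, and $Y_A:=\{0\}\times\bR^N$ is isometric to $\ell^q_N$. If $\|x\|_p=1$, then (\ref{split}) gives
\begin{equation}\label{lift}
\big\|\big(x,\lambda_N^{-1}(A^Tx-P(x))\big)\big\|=1.
\end{equation}
Hence $\cX_A/Y_A$ is isometric to $\ell^p_N$.

Let $Y\subseteq\cW$ be the $\ell^2$-sum of the spaces $Y_A$. Then $Y$ embeds isometrically in $\ell^2(\ell^q)$, and $\cW/Y$ embeds isometrically in $\ell^2(\ell^p)$. Both spaces are uniformly convex by Day's theorem \cite{Day}. By Lemma \ref{super}(b), $\cW$ is superreflexive. It is separable since $\cA$ is countable.

As $P(e_i)=0$, equation (\ref{lift}) with $x=e_i$ gives $\|u_i^A\|=1$. As $Q(e_j)=0$, the choice $y=e_j$ in the norm gives $|z_j|\le\|(x,z)\|$. The last identity in (\ref{features}) holds by definition.
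\end{proof}

\section{Tensor products and Euclidean distances}

In this section we compare Theorem \ref{space} with a restriction that holds in every space of nontrivial type.

\subsection{Walsh matrices}

For $k\ge1$ and $N=2^k$, the Walsh matrix is $H_k(i,j):=(-1)^{i\cdot j}$, $i,j\in\{0,1\}^k$. It is symmetric, and its entries sum to $N$. We use the following form of Bourgain's theorem.

\begin{lemma}\label{HY}\cite{Bourgain} If $\cZ$ has nontrivial type, there are $C<\infty$ and $2\le r<\infty$ such that for all $k$ and all $z_i\in\cZ$, $i\in\{0,1\}^k$, the vectors $\hat z_j:=2^{-k}\sum_iH_k(i,j)z_i$ satisfy
$$
\Big(\sum_j\|\hat z_j\|^r\Big)^{1/r}\le C\max_i\|z_i\|.
$$
\end{lemma}

By H\"older's inequality, $2^{-k}\sum_j\|\hat z_j\|\le C2^{-k/r}\max_i\|z_i\|$. Consequently, for all $z_i\in\cZ$ and $z_j^*\in\cZ^*$,
\begin{equation}\label{obstruction}
\Big|4^{-k}\sum_{i,j}H_k(i,j)\langle z_i,z_j^*\rangle\Big|\le C2^{-k/r}\max_i\|z_i\|\max_j\|z_j^*\|.
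\end{equation}

Apply Lemma \ref{random} to the matrix with entries $(1+H_k(i,j))/2\in\{0,1\}$. We obtain a matrix $A_k\in\cA$ of order $2^k$ such that
\begin{equation}\label{Ak}
A_k(i,j)^2=\frac{1+H_k(i,j)}2,\qquad\mbox{and hence}\qquad4^{-k}\sum_{i,j}H_k(i,j)A_k(i,j)^2=\frac{1+2^{-k}}2.
\end{equation}
We fix these matrices and abbreviate
$$
u_i^k:=u_i^{A_k},\qquad v_j^k:=v_j^{A_k},\qquad\Lambda_k:=\lambda_{2^k}.
$$
Since $q>4$, we have $\Lambda_k=O(\sqrt k)$.

\subsection{Tensor products}

\begin{theorem}\label{tensor} Let $\cZ$ be a Banach space. Suppose that there are bounded bilinear maps $b:\cW\times\cW\to\cZ$ and $b':\cW^*\times\cW^*\to\cZ^*$ with
$$
\langle b(u,u'),b'(v,v')\rangle=\langle u,v\rangle\langle u',v'\rangle\quad\mbox{for all }u,u'\in\cW,\ v,v'\in\cW^*.
$$
Then $\cZ$ does not have nontrivial type.
\end{theorem}
\begin{proof}
Suppose that it does. Put $z_i:=b(u_i^k,u_i^k)$ and $z_j^*:=b'(v_j^k,v_j^k)$. By (\ref{features}), $\langle z_i,z_j^*\rangle=A_k(i,j)^2/\Lambda_k^2$. Then (\ref{obstruction}) and (\ref{Ak}) give
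$$
\frac1{2\Lambda_k^2}\le C2^{-k/r}\|b\|\,\|b'\|\quad\mbox{for all }k.
$$
This contradicts $\Lambda_k=O(\sqrt k)$.
\end{proof}

A norm on $\cW\otimes\cW$ is a {\it reasonable crossnorm} if $\|u\otimes u'\|\le\|u\|\|u'\|$ and each functional $v\otimes v'$ has norm at most $\|v\|\|v'\|$.

\begin{corollary}\label{crossnorm} The completion of $\cW\otimes\cW$ under any reasonable crossnorm contains the spaces $\ell^1_n$ uniformly. So does $\mathfrak A(\cW^*,\cW)$ for every Banach operator ideal $\mathfrak A$, for instance the ideal of $2$-summing operators.
\end{corollary}
\begin{proof}
For a crossnorm take $b(u,u')=u\otimes u'$ and $b'(v,v')=v\otimes v'$. For an ideal let $b(u,u')$ be the operator $v\mapsto\langle u,v\rangle u'$, and let $b'(v,v')$ be the functional $S\mapsto\langle Sv,v'\rangle$. These maps are bounded, because an ideal norm dominates the operator norm and agrees with it on operators of rank one. Now apply Theorem \ref{tensor}.
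\end{proof}

\subsection{Distance to Euclidean spaces}

For an infinite-dimensional space $\cX$, let $d_n(\cX)$ be the supremum of the Banach--Mazur distances $d(E,\ell^2_n)$ over its $n$-dimensional subspaces $E$. This sequence is nondecreasing, and $d_n(\cX)\le\sqrt n$ by John's theorem.

\begin{theorem}\label{distance} There is $c>0$ such that $d_n(\cW)\ge c\sqrt n\,(\log n)^{-2/q}$ for all $n\ge4$.
\end{theorem}
\begin{proof}
Let $N:=\lfloor n/2\rfloor$. Lemma \ref{random}, applied to the matrix of ones, gives $A\in\cA$ of order $N$ with entries $\pm1$ and $\|A\|\le10\sqrt N$. Let $d:=d(\cX_A,\ell^2_{2N})$. By (\ref{features}) there are $a_i,b_j\in\ell^2_{2N}$ with $\|a_i\|_2\le1$, $\|b_j\|_2\le d$ and $\langle a_i,b_j\rangle=A_{ij}/\lambda_N$. Thus
$$
\frac{N^2}{\lambda_N}=\sum_{i,j}A_{ij}\langle a_i,b_j\rangle\le\|A\|\Big(\sum_i\|a_i\|_2^2\Big)^{1/2}\Big(\sum_j\|b_j\|_2^2\Big)^{1/2}\le10N^{3/2}d.
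$$
Hence $d_n(\cW)\ge d\ge\sqrt N/(10\lambda_N)$.
\end{proof}

Since $q$ may be taken as large as we wish, this proves (iii).

\section{Functions operating on reproducing kernels}

Definition \ref{rkbs} does not require the feature maps to be bounded, or even measurable, so (\ref{obstruction}) does not apply to an arbitrary RKBS directly. We therefore construct a kernel that contains copies of the matrices $A_k$ near every point, and use Baire's theorem. We work first on a convenient compact space and then pass to $[0,1]$.

\subsection{A kernel on a compact space}

Consider the compact metrizable spaces
$$
D:=\prod_{k\ge1}\big(\{0,1\}^k\times\{-1,1\}\big),\qquad\Omega:=[-1,1]\times D.
$$
Put $\varepsilon_k:=k^{-2}$. For $\omega=(i_k,\sigma_k)_{k\ge1}$ and $\omega'=(j_k,\tau_k)_{k\ge1}$ in $D$, define
\begin{align*}
\Phi_1(s,\omega)&:=\Big(s,\ 1,\ \sum_k\sqrt{\varepsilon_k\Lambda_k}\,\sigma_ku^k_{i_k}\Big)\in\bR^2\oplus\cW,\\
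\Phi_2(t,\omega')&:=\Big(1,\ t,\ \sum_k\sqrt{\varepsilon_k\Lambda_k}\,\tau_kv^k_{j_k}\Big)\in\bR^2\oplus\cW^*.
\end{align*}
The terms of each series lie in different summands of an $\ell^2$-sum, and $\sum_k\varepsilon_k\Lambda_k<\infty$. So both series converge uniformly, and $\Phi_1,\Phi_2$ are continuous. By (\ref{features}), their kernel is
$$
L\big((s,\omega),(t,\omega')\big)=s+t+L_0(\omega,\omega'),\qquad L_0(\omega,\omega'):=\sum_k\varepsilon_k\sigma_k\tau_kA_k(i_k,j_k).
$$
Let $m:=\max L_0$. Changing all the signs $\sigma_k$ shows that $\min L_0=-m$. Also $m\le\sum_k\varepsilon_k<2$. Hence the range of $L$ is $[-R,R]$, where $R:=2+m$.

\begin{lemma}\label{affine} Let $F:[-R,R]\to\bR$ be continuous. Suppose that $\cZ$ has nontrivial type and that arbitrary maps $\Psi_1:\Omega\to\cZ^*$ and $\Psi_2:\Omega\to\cZ$ satisfy
$$
F(L(x,y))=\langle\Psi_2(y),\Psi_1(x)\rangle\quad\mbox{for all }x,y\in\Omega.
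$$
Then $F$ is affine.
\end{lemma}
\begin{proof}
For $\nu=1,2$ and $n\ge1$, let $E_{\nu,n}$ be the closure of $\{x\in\Omega:\|\Psi_\nu(x)\|\le n\}$. By (\ref{obstruction}), the symmetry of $H_k$ and the continuity of $F\circ L$,
\begin{equation}\label{local}
\Big|4^{-k}\sum_{i,j}H_k(i,j)F(L(x_i,y_j))\Big|\le Cn^22^{-k/r}\quad\mbox{for all }x_i\in E_{1,n},\ y_j\in E_{2,n}.
\end{equation}
Let $U_\nu$ be the union over $n$ of the interiors of the sets $E_{\nu,n}$. By Baire's theorem, $U_1$ and $U_2$ are dense open subsets of $\Omega$. Fix $a\in(-R,R)$. It suffices to show that $F$ is affine near $a$.

We first find a point of $U_1\times U_2$ at which $L$ equals $a$. Consider the open set
$$
G:=\{(s,\omega,\omega')\in\bR\times D\times D:\ |s|<1,\ |a-s-L_0(\omega,\omega')|<1\}.
$$
It is nonempty, because one of the values $\pm m$ of $L_0$ is at distance less than $2$ from $a$. Define $\pi_1,\pi_2:G\to\Omega$ by
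$$
\pi_1(s,\omega,\omega'):=(s,\omega),\qquad\pi_2(s,\omega,\omega'):=(a-s-L_0(\omega,\omega'),\omega').
$$
Both maps are continuous and open. For $\pi_2$ this holds because replacing $s$ by $a-s-L_0(\omega,\omega')$ is a homeomorphism of $G$. Hence $\pi_1^{-1}(U_1)$ and $\pi_2^{-1}(U_2)$ are dense and open in $G$, and they intersect. We obtain $(s,\omega)\in U_1$ and $(t,\omega')\in U_2$ with
$$
|s|<1,\qquad s+t+L_0(\omega,\omega')=a.
$$

The sets $E_{\nu,n}$ increase with $n$. So we can choose $n$, $k_0$ and $\delta>0$, with $|s|+2\delta<1$ and $|a|+2\delta<R$, such that
\begin{itemize}
\item $(s',\eta)\in E_{1,n}$ if $|s'-s|<2\delta$ and $\eta$ agrees with $\omega$ in the first $k_0$ coordinates;
\item $(t,\eta')\in E_{2,n}$ if $\eta'$ agrees with $\omega'$ in the first $k_0$ coordinates.
\end{itemize}

Next, we bound the second differences of $F$. Let $k>k_0$ satisfy $\varepsilon_k<\delta$, and let $|\xi-a|<\delta$. With $(i_k,\sigma_k)$ and $(j_k,\tau_k)$ the $k$-th coordinates of $\omega$ and $\omega'$, put
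$$
s':=s+\xi-a+\varepsilon_k\sigma_k\tau_kA_k(i_k,j_k),
$$
so that $|s'-s|<2\delta$. For $i,j\in\{0,1\}^k$, let $x_i^\pm$ be the point $(s',\omega)$ with the $k$-th coordinate of $\omega$ replaced by $(i,\pm1)$. Let $y_j$ be $(t,\omega')$ with the $k$-th coordinate of $\omega'$ replaced by $(j,1)$. Then $x_i^\pm\in E_{1,n}$, $y_j\in E_{2,n}$, and
$$
L(x_i^\pm,y_j)=\xi\pm\varepsilon_kA_k(i,j).
$$
Write $\Delta_kF(\xi):=F(\xi+\varepsilon_k)+F(\xi-\varepsilon_k)-2F(\xi)$. Since $A_k(i,j)\in\{-1,0,1\}$,
$$
F(L(x_i^+,y_j))+F(L(x_i^-,y_j))=2F(\xi)+A_k(i,j)^2\Delta_kF(\xi).
$$
Multiply by $4^{-k}H_k(i,j)$ and sum over $i,j$. By (\ref{Ak}) and (\ref{local}),
$$
\Big|2^{1-k}F(\xi)+\frac{1+2^{-k}}2\Delta_kF(\xi)\Big|\le2Cn^22^{-k/r}.
$$
As $F$ is bounded and $\varepsilon_k=k^{-2}$, it follows that $\varepsilon_k^{-2}\Delta_kF\to0$ uniformly on $(a-\delta,a+\delta)$.

Finally, let $\varphi$ be smooth with compact support in this interval. Then
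$$
\int F\varphi''=\lim_{k\to\infty}\varepsilon_k^{-2}\int F\,\Delta_k\varphi=\lim_{k\to\infty}\varepsilon_k^{-2}\int\varphi\,\Delta_kF=0.
$$
So the second distributional derivative of $F$ vanishes on $(a-\delta,a+\delta)$, and $F$ is affine there.
\end{proof}

\subsection{A kernel on the unit interval}

\begin{theorem}\label{main} There is a continuous function $K$ from $[0,1]\times[0,1]$ onto $[-1,1]$ that is the kernel of a pair of uniformly convex and uniformly smooth RKBSs of continuous functions, and such that the following are equivalent for every continuous $F:[-1,1]\to\bR$:
\begin{description}
\item[(a)] $F$ is affine;
\item[(b)] $F\circ K$ is the kernel of a pair of uniformly convex RKBSs;
\item[(c)] some RKBS on $[0,1]$ of nontrivial type contains $F(K(\cdot,y))$ for every $y\in[0,1]$.
\end{description}
\end{theorem}
\begin{proof}
Let $\Gamma\subseteq[0,1]$ be the Cantor set. Since $\Omega$ is compact and metrizable, there is a continuous surjection $\theta:\Gamma\to\Omega$. For $\nu=1,2$, extend $\Phi_\nu\circ\theta$ affinely across each interval of $[0,1]\setminus\Gamma$. This gives continuous maps $\widetilde\Phi_\nu$ on $[0,1]$. Set
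$$
K(x,y):=R^{-1}\langle\widetilde\Phi_1(x),\widetilde\Phi_2(y)\rangle.
$$
Every value of $K$ is a convex combination of values of $L/R$, and every value of $L/R$ is attained on $\Gamma\times\Gamma$. So the range of $K$ is $[-1,1]$. By Theorem \ref{space} and Lemma \ref{reduce}, $K$ is the kernel of a pair of RKBSs as stated.

If $F$ is affine, we rescale $\widetilde\Phi_1$ and add one constant coordinate to each feature map. Lemma \ref{reduce} then gives (b). Statement (b) implies (c), because uniformly convex spaces have nontrivial type. Suppose that (c) holds for an RKBS $\cZ$. Choose any map $\iota:\Omega\to\Gamma$ with $\theta(\iota(x))=x$, and put
$$
\Psi_1(x):=\delta_{\iota(x)}\in\cZ^*,\qquad\Psi_2(y):=F(K(\cdot,\iota(y)))\in\cZ.
$$
Then $\langle\Psi_2(y),\Psi_1(x)\rangle=F(L(x,y)/R)$. By Lemma \ref{affine}, applied to $F(\cdot/R)$, the function $F$ is affine.
\end{proof}

\begin{corollary} There is a uniformly convex and uniformly smooth RKBS $\cB$ of continuous functions on $[0,1]$ such that no RKBS of nontrivial type contains $\{f^2:f\in\cB\}$.
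\end{corollary}
\begin{proof}
Take the first space of the pair in Theorem \ref{main}, and let $F(t)=t^2$.
\end{proof}

We close with two comments. First, the product theorem also fails for the semi-inner-product kernels of \cite{ZXZ09}. These have the form $\langle\Phi(x),J\Phi(y)\rangle$, where $J$ is the duality map of a uniformly convex and uniformly smooth feature space. Renorm $\bR^2\oplus\cW$ by Lemma \ref{super}(a), so that $J$ is bijective. On two disjoint copies of $[0,1]$, let $\Phi$ equal $R^{-1}\widetilde\Phi_1$ on the first and $J^{-1}\widetilde\Phi_2$ on the second. The resulting kernel contains $K$ as a block. By Lemma \ref{affine}, its square has no pair of feature maps into a space of nontrivial type and its dual.

Secondly, the proof needs $q>4$, so $\cW$ is far from a Hilbert space. We do not know whether the product theorem can fail for feature spaces whose type and cotype are both close to $2$.

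\end{document}
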